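# When Can Tightness Be Dropped in Distributed Gradient-Based Temporal Difference Algorithms?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stanković, Beko, Ilić and Stanković proved weak convergence of two constant-step distributed GTD2(λ) algorithms, one without (AlgA) and one with (AlgB) consensus on the auxiliary variables, assuming that the iterates are tight. We keep their other assumptions, suppose that the limit point is unique, and drop tightness. Their conclusion then holds outside a vanishing fraction of the observation times, and without exception if the network mixes uniformly. On general networks, with aperiodic behavior chains, tightness and the full conclusion hold for AlgA whenever an explicit gain index is at most 1. This constant is sharp in the worst case: every larger value admits a problem for which both fail. For AlgB, with proportional gains and aperiodic chains, both hold if all positive combinations of the local temporal difference matrices are nonsingular. For a common state-dependent λ and generic rewards, this condition is also necessary.**

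## I. Introduction

Consensus allows agents with different behavior policies to evaluate one target policy without a fusion center. The local recursions are often of the gradient temporal difference (GTD) type [3], [4], in which the parameter vector is accompanied by an *auxiliary variable*. Stanković, Beko, Ilić and Stanković [1], building on [2], [5], compared AlgA, which averages only the parameters, with AlgB, which also averages the auxiliary variables. Their theorems assume that the iterates are tight. Stability is thus a hypothesis, and a difficult one to check, since off-policy eligibility traces may have infinite variance.

Existing stability results do not supply it. The mean-square analysis in [6] uses independent samples and no traces. The results for unprojected algorithms in [4], [7], [8] concern one agent and vanishing steps. The constant-step theory in [9] allows unbounded random matrices, but its assumptions make all their moments finite. Time-varying row-stochastic networks are treated in [10], with a bounded matrix common to all agents and consensus on all variables. The recent work [11] studies a different, push-pull algorithm.

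In this paper we retain assumptions (A1)–(A6) of [1], suppose that the limit point is unique in the feature span, and remove the tightness assumption (A7). For AlgB, the two local gains are proportional, as in the mean ODE of [1]. We obtain three results.

1. The conclusion of [1] holds outside a vanishing fraction of the observation times. There are no exceptional times if the network mixes uniformly (Theorem 1).
2. For AlgA with aperiodic chains, tightness and the full conclusion hold if a gain index $\chi$ is at most 1. For every $\chi>1$ they can fail, even when the consensus matrices converge in probability to exact averaging. No bound on the agents' individual indices can replace the bound on $\chi$ (Theorem 2).
3. For AlgB with aperiodic chains, a nonsingularity condition replaces the gain restriction. It is necessary for a common state-dependent $\lambda$ and generic rewards (Theorem 3).

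The sufficient conditions in 2) and 3) give tightness, and a finite-time tracking bound, even without the network averaging assumption (A6).

Several tools are borrowed. These are the state-trace theory of [4], the averaging weights of [5], [10], block decompositions as in [9], mixingale decompositions [12], and Lindley's recursion from queueing theory. Our unstable examples for AlgA use parametric resonance, studied for momentum methods in [14]. The value 1 is the one suggested by the classical circle criterion.

Section II defines the algorithms. Section III contains the convergence analysis, and Section IV compares the two algorithms.

## II. Distributed Gradient Temporal Difference Algorithms

### A. Problem Formulation and Algorithms

The target policy induces a transition matrix $P$ on a finite state space, a diagonal matrix $\Gamma$ of discount factors $\gamma(s)\in[0,1]$, a mean reward vector $r_\pi$ and a value function $v_\pi$. Agent $i\in\{1,\dots,N\}$ observes a chain $S_i(n)$ with transition matrix $P^{(i)}$. Its reward $R_i(n+1)$ is a function of the transition plus zero-mean, finite-variance noise whose law is determined by the transition. The agents' processes are independent, and initial conditions are deterministic.

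**(A1)** $I-P\Gamma$ is nonsingular, each $P^{(i)}$ is irreducible, and $P^{(i)}_{ss'}=0$ implies $P_{ss'}=0$.

Let $\Phi$ have rows $\phi(s)^T$, $\phi(s)\in\mathbb R^p$. As in [1], traces and auxiliary variables start in the span of the features. The parameter components orthogonal to this span undergo pure consensus and affect nothing else. We discard them and take $\Phi$ of full column rank.

Write $\phi_i(n)=\phi(S_i(n))$ and $\gamma_i(n)=\gamma(S_i(n))$. Let $\rho_i(n)$ be the value of $\rho_i(s,s')=P_{ss'}/P^{(i)}_{ss'}$ at $(S_i(n),S_i(n+1))$. Define

$$e_i(n)=\lambda_i(n)\gamma_i(n)\rho_i(n-1)e_i(n-1)+\phi_i(n),\tag{1}$$

$$\hat G_i(n)=\rho_i(n)e_i(n)\big(\gamma_i(n+1)\phi_i(n+1)-\phi_i(n)\big)^T,$$

$$\hat b_i(n)=\rho_i(n)e_i(n)R_i(n+1),\qquad \hat H_i(n)=\phi_i(n)\phi_i(n)^T.$$

With step $\alpha\in(0,1]$ and gains $q_i,\beta_i>0$, the local updates are

$$\begin{aligned}\theta_i'(n)&=\theta_i(n)-\alpha q_i\hat G_i(n)^Tw_i(n),\\ w_i'(n)&=w_i(n)+\alpha\beta_i\big(\hat G_i(n)\theta_i(n)+\hat b_i(n)-\hat H_i(n)w_i(n)\big).\end{aligned}\tag{2}$$

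Both algorithms then set $\theta_i(n+1)=\sum_ja_{ij}(n)\theta_j'(n)$, where $A(n)=[a_{ij}(n)]$ is a random row-stochastic matrix.

- **AlgA** has $\beta_i=1$ and $w_i(n+1)=w_i'(n)$.
- **AlgB** has $\beta_i=\beta q_i$, with $\beta>0$ fixed, and $w_i(n+1)=\sum_ja_{ij}(n)w_j'(n)$.

For AlgB, $\beta=1$ gives the mean ODE (25) of [1]. When the $q_i$ are equal, $\beta=1/q_1$ gives the recursion as printed there.

## III. Convergence Analysis

### A. Prerequisites

*1) Choice of λ-parameters:* We allow the state-dependent and history-dependent schemes of [1], [4]. In both, $\lambda_i(n)=\lambda_i(Y_i(n),e_i(n-1))\in[0,1]$, where the finite chain $Y_i(n)$ consists of $S_i(n)$ and possibly a memory state. The maps $e\mapsto\lambda_i(Y,e)e$ are nonexpansive in a fixed norm. We start $Y_i$ in its single recurrent class. "Aperiodic chains" means that every $Y_i$ is aperiodic.

*2) State-trace processes:* By [4, Theorem 2.1 and Proposition 2.1], under (A1) the process $(Y_i,e_i)$ has a unique invariant law. Under this law the trace is integrable, and $\hat G_i,\hat b_i,\hat H_i$ have means

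$$G_i=\Phi^T\Xi_i(P^{(\lambda_i)}-I)\Phi,\qquad b_i=\Phi^T\Xi_ir_\pi^{(\lambda_i)},\qquad H_i=\Phi^T\Xi_i\Phi\succ0.$$

Here $\Xi_i$ is the diagonal matrix of stationary probabilities, $P^{(\lambda_i)}$ is substochastic, and $v_\pi=r_\pi^{(\lambda_i)}+P^{(\lambda_i)}v_\pi$. For state-dependent $\lambda$, $r_\pi^{(\lambda)}=(I-P\Gamma\,\mathrm{diag}\,\lambda)^{-1}r_\pi$.

At $\kappa=1$, the matrix $[P^{(i)}_{ss'}(\rho_i(s,s')\gamma(s'))^\kappa]$ equals $P\Gamma$, whose spectral radius is below one. Fix $\kappa\in(1,2]$ for which the radius remains below one for every $i$, and put $\sigma_0=\alpha^{1-1/\kappa}$.

Let $\mathcal F_n$ be generated by the observations up to time $n$ and by $A(k)$, $k<n$. Write

$$E_n=E(\cdot\mid\mathcal F_n),\qquad \|U\|_n=(E_n|U|^\kappa)^{1/\kappa},\qquad V_n=1+\sum_i|e_i(n)|.$$

A *block* is an interval $\{n,\dots,n+m\}$ with $\alpha m\le T$. On a block, set

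$$\langle\!\langle u\rangle\!\rangle=\max_{l\le m}\Big|\alpha\sum_{k=n}^{n+l-1}u(k)\Big|.$$

Constants $C,c>0$ and $\varrho<1$ may change from line to line, and $C_T$ may depend on $T$. They do not depend on $\alpha$, time or the initial iterates. They depend on the network only through the constants in (A2)–(A4) and, where it is used, the vector $\bar\psi$ below.

For scalar martingale differences $d_k$, the inequalities of Doob and von Bahr–Esseen [13] give

$$E\max_l\Big|\sum_{k\le l}d_k\Big|^\kappa\le C\sum_kE|d_k|^\kappa.\tag{3}$$

*Lemma 1:* Let (A1) hold, and let the network be independent of the observations. Let $\zeta(k)$ be an entry of $\hat G_i(k)$, $\hat b_i(k)$ or $\hat H_i(k)$, or its absolute value. For $k\ge n$,

$$\|V_k\|_n\le C(1+\varrho^{k-n}V_n),\qquad\|\zeta(k)\|_n\le CV_n.\tag{4}$$

There is a deterministic periodic sequence $\zeta^\circ$, whose average is the stationary mean of $\zeta$, such that on every block

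$$\big\|\langle\!\langle c(\zeta-\zeta^\circ)\rangle\!\rangle\big\|_n\le C_T\sigma_0V_n.\tag{5}$$

The weights $|c(k)|\le1$ may be any functions of the network. For aperiodic chains, $\zeta^\circ$ is constant.

*Proof:* Drop the index $i$, and let $\Pi_{t,k}=\prod_{u=t}^{k-1}\rho(u)\gamma(u+1)$. The choice of $\kappa$ gives $\|\Pi_{t,k}\|_t\le C\varrho^{k-t}$. By (1), $|e(k)|\le\Pi_{n,k}|e(n)|+C\sum_{t=n+1}^k\Pi_{t,k}$, which proves (4).

Condition the stationary process on starting in the cyclic class of the actual $Y(0)$, and let $\zeta^\circ(k)$ be the resulting mean of $\zeta(k)$. This sequence has the stated periodicity and average. We claim that

$$|E_t\zeta(k)-\zeta^\circ(k)|\le C\varrho^{k-t}V_t,\qquad t\le k.\tag{6}$$

Reset the trace to zero at time $k-r$, where $r=\lfloor(k-t)/2\rfloor$. By nonexpansiveness, this changes $e(k)$ by at most $C\Pi_{k-r,k}|e(k-r)|$. It therefore changes both means in (6) by at most $C\varrho^rV_t$. After the reset, both are expectations of the same uniformly bounded function of $Y(k-r)$. The two laws of $Y(k-r)$ lie on the same cyclic class, so their total variation distance is at most $C\varrho^{k-r-t}$. This proves (6).

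Now condition on the network, so that the weights are deterministic. With $\tilde\zeta=\zeta-\zeta^\circ$, write

$$\tilde\zeta(k)=E_n\tilde\zeta(k)+\sum_{r=0}^{k-n}(E_{k+1-r}-E_{k-r})\tilde\zeta(k).$$

The first term contributes at most $C\alpha V_n$ to (5). For fixed $r$, the remaining terms are martingale differences in $k$, with conditional norms at most $C\varrho^rV_n$ by (4) and (6). By (3), they contribute at most $C\alpha m^{1/\kappa}\varrho^rV_n$. Summing over $r$ proves (5). ■

### B. Global Model

Let $X(n)$ collect all $\theta_i(n)$ and $w_i(n)$. The norm of a stacked vector is the largest Euclidean norm of these components. Then

$$X(n+1)=\mathbf A(n)\big(X(n)+\alpha F_n(X(n))\big),\tag{7}$$

where $F_n$ is the affine map defined by (2), and $\mathbf A(n)$ applies $A(n)$ to the shared variables. In particular, $|\mathbf A(n)|\le1$.

Replacing the coefficients of $F_n$ by their stationary means gives $\bar F$, and replacing them by the sequences $\zeta^\circ$ gives $F_n^\circ$. For an affine map put $|F|=\sup_X|F(X)|/(1+|X|)$. This also bounds its Lipschitz constant.

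The *reduced state* is $x=(\theta,w_1,\dots,w_N)$ for AlgA and $x=(\theta,w)$ for AlgB. Let $\iota x$ be the global vector obtained by copying the shared variables to all agents. Let $Q(\psi)$ average the shared variables with a probability vector $\psi$, leaving the others unchanged. The mean ODE with weights $\psi(t)$ is

$$\dot x=f(\psi(t),x),\qquad f(\psi,x)=Q(\psi)\bar F(\iota x).\tag{8}$$

Explicitly,

$$\begin{aligned}\text{AlgA:}\quad&\dot\theta=-\textstyle\sum_i\psi_iq_iG_i^Tw_i,&&\dot w_i=G_i\theta+b_i-H_iw_i,\\ \text{AlgB:}\quad&\dot\theta=-G_\psi^Tw,&&\dot w=\beta(G_\psi\theta+b_\psi-H_\psi w),\end{aligned}$$

where $G_\psi=\sum_i\psi_iq_iG_i$, and $b_\psi,H_\psi$ are defined likewise. Let $L(\psi)$ be the linear part of $f(\psi,\cdot)$. Let $\Delta_\delta$ be the set of probability vectors with all entries at least $\delta$.

### C. Communication Part

The network assumptions are those of [1], with the same numbering. The underlying digraph is $\mathcal G$.

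**(A2)** For some $a_0>0$, all diagonal entries and all nonzero entries of $A(n)$ are at least $a_0$.

**(A3)** For some $p_0>0$ and $m_0$, and every $n$, each arc of $\mathcal G$ is active during $[n,n+m_0]$ with probability at least $p_0$, conditionally on $\mathcal F_n$.

**(A4)** $\mathcal G$ is strongly connected.

**(A5)** The network is independent of the observations.

Put $\Psi_{t,k}=A(k-1)\cdots A(t)$, with $\Psi_{t,t}=I$. Let $\tau_{t,k}$ be its Dobrushin coefficient, that is, half the largest $\ell^1$ distance between two rows. Let $\psi(t)^T$ be the common limit of its rows as $k\to\infty$, which exists by Lemma 2a).

**(A6)** For some deterministic $\bar\psi$, $\ \nu(r):=\sup_{n-k\ge r}E|E_k\psi(n)-\bar\psi|\to0$ as $r\to\infty$.

We say that the network *mixes uniformly*, and write **(A6′)**, if this holds with the outer expectation replaced by the essential supremum. The resulting coefficient is $\nu'(r)$. For example, i.i.d. networks satisfying (A2)–(A4) mix uniformly.

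On a block, define $\hat\psi(k)^T=N^{-1}\mathbf 1^T\Psi_{k,n+m}$. These vectors are $\mathcal F_{n+m}$-measurable and satisfy $\hat\psi(k)^T=\hat\psi(k+1)^TA(k)$.

*Lemma 2:* Under (A2)–(A5), there is $\delta_0>0$ for which the following hold.

a) $\|\tau_{t,k}\|_n\le C\varrho^{k-t}$ for $n\le t\le k$.

b) If the block length is a multiple of $\ell=\lceil\alpha^{-1/2}\rceil$, there are $\tilde\psi(k)\in\Delta_{\delta_0}$, determined by $A(n),\dots,A(n+m-1)$, such that $\|\langle\!\langle\hat\psi-\tilde\psi\rangle\!\rangle\|_n\le C_T\sqrt\alpha$.

c) Under (A6), $\bar\psi\in\Delta_{\delta_0}$. For deterministic $|c(k)|\le1$, and with $\varrho$ from a),

$$E\langle\!\langle c(\hat\psi-\bar\psi)\rangle\!\rangle\le C_T\sigma,\qquad\sigma:=\sigma_0+\inf_{r\ge1}\{\varrho^r+r\sqrt\alpha+\nu(r)\}.$$

Under (A6′), the same bound holds with $\|\cdot\|_n$ in place of $E$ and with $\sigma'$, defined from $\nu'$, in place of $\sigma$. These quantities tend to zero with $\alpha$.

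*Proof:* Concatenate directed paths joining all ordered pairs of agents, and give their arcs consecutive intervals of length $m_0+1$. By (A2) and (A3), there are $m_1$ and $a_1,p_1>0$ such that all entries of $\Psi_{k,k+m_1}$ are at least $a_1$ with probability at least $p_1$, given $\mathcal F_k$. Call this a success at $k$. It implies $\tau_{k,k+m_1}\le1-a_1$, so submultiplicativity proves a). The convex hulls of the rows of $\Psi_{t,k}$ are nested in $k$, so $\psi(t)$ exists.

For b), divide the block into windows of length $\ell$. A success at $k\le n+m-m_1$ makes all entries of $\hat\psi(k)$ at least $a_1$. By the Azuma–Hoeffding inequality, a window contains at least $p_1\ell/(4m_1)$ disjoint successes, except with conditional probability $Ce^{-c\ell}$. Put $\delta_0=a_1p_1/(4m_1)$. On each window, let $\tilde\psi$ be the average of $\hat\psi$ if this lies in $\Delta_{\delta_0}$, and the uniform vector otherwise. Then $\langle\!\langle\hat\psi-\tilde\psi\rangle\!\rangle$ is always at most $2T$, and is at most $2\alpha\ell$ except with conditional probability $Cme^{-c\ell}$. This proves b).

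For c), $E\psi_i(k)\ge a_1p_1$ gives $\bar\psi\in\Delta_{\delta_0}$. The first $r$ indices of the block contribute at most $2\alpha r$. For the others, write

$$\begin{aligned}\hat\psi(k)-\bar\psi={}&[\hat\psi(k)-\psi(k)]+[\psi(k)-E_{k+r}\psi(k)]\\&+\sum_{t=-r}^{r-1}(E_{k+t+1}-E_{k+t})\psi(k)+[E_{k-r}\psi(k)-\bar\psi].\end{aligned}$$

The first two brackets are differences of convex combinations of the rows of $\Psi_{k,n+m}$ and $\Psi_{k,k+r}$, respectively. By a), they contribute at most $C\alpha$ and $C_T\varrho^r$. The sum gives $2r$ bounded martingale difference sequences, each contributing at most $C_T\sqrt\alpha$ by Doob's $L^2$ inequality. The last bracket contributes at most $T\nu(r)$ in mean, or $T\nu'(r)$ almost surely. ■

### D. Convergence Proofs

The remaining assumption of [1], read as usual over both time and step size, is:

**(A7)** For some $\alpha_*>0$, the family $\{X(n):n\ge0,\ \alpha\le\alpha_*\}$ is tight.

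We never assume (A7). Uniqueness of the limit point is the following condition.

**(U)** The equation $f(\bar\psi,x)=0$ has exactly one solution $\bar x$.

Eliminating the auxiliary variables shows that (U) means $\bigcap_i\ker G_i=\{0\}$ for AlgA, and $\det G_{\bar\psi}\ne0$ for AlgB.

Condition (U) makes $L(\bar\psi)$ Hurwitz. Indeed, as in [1], the functions $|\theta|^2+\sum_i\bar\psi_iq_i|w_i|^2$ and $\beta|\theta|^2+|w|^2$ have derivatives that are negative definite in the auxiliary variables. A homogeneous solution on which these variables vanish is an equilibrium, hence zero, so LaSalle's principle applies.

Define

$$p_\alpha(n,T,\varepsilon)=P\Big\{\max_{n\le k\le n+T/\alpha}|X(k)-\iota\bar x|>\varepsilon\Big\}.$$

Under (U), the conclusion of Theorems 1 and 2 in [1] reads:

**(C)** Whenever $\alpha n_\alpha\to\infty$ as $\alpha\to0$, there are $T_\alpha\to\infty$ such that $p_\alpha(n_\alpha,T_\alpha,\varepsilon)\to0$ for every $\varepsilon>0$.

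We also use a deterministic condition, which Theorems 2 and 3 will verify.

**(S)** For each $\delta>0$, the system $\dot x=L(\psi(t))x$ is exponentially stable, uniformly over measurable weights in $\Delta_\delta$.

#### 1) Results common to both algorithms

The traces may have few moments, so we estimate the logarithm of the error over a block.

*Lemma 3:* Let (A1)–(A5) hold. On a block, let $\tilde\psi(k)$ be any probability vectors determined by $A(n),\dots,A(n+m-1)$. Let $\hat x$ solve (8) with weights $\tilde\psi(\lfloor t/\alpha\rfloor)$ and $\hat x(\alpha n)=Q(\hat\psi(n))X(n)$. Then, throughout the block,

$$|X(k)-\iota\hat x(\alpha k)|\le(e^Z-1)(1+|X(n)|)+\tau_{n,k}\operatorname{osc}X(n).\tag{9}$$

Here $\operatorname{osc}X$ is the largest distance between two copies of a shared variable, and

$$Z=Z'+C_T\Lambda,\qquad\Lambda=\langle\!\langle Q(\hat\psi)F^\circ-Q(\tilde\psi)\bar F\rangle\!\rangle,$$

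where $Z'\ge0$ is $\mathcal F_{n+m}$-measurable and $\|Z'\|_n\le C_T\sigma_0V_n$.

*Proof:* All indices range over the block. Put $R=1+|X(n)|$, $a_k=\alpha|F_k|$ and $B=\sum_{k<n+m}a_k$. By (7), $1+|X(k)|\le Re^B$. Define

$$Z_1=\max_k\sum_{t<k}\tau_{t,k}a_t,\qquad Z_2=\sum_{k<n+m}\tau_{n,k}a_k,$$

$$Z_3=\langle\!\langle Q(\hat\psi)(F-F^\circ)\rangle\!\rangle,\qquad Z_4=(B-C_T)^+.$$

By (A5), (4) and Lemma 2a), each sum in $Z_1$ and $Z_2$ has conditional norm at most $C\alpha V_n$. Taking the maximum costs a factor $(m+1)^{1/\kappa}$. Lemma 1 bounds $Z_3$. Applied to absolute values, it also bounds $Z_4$ when $C_T$ is large enough. Thus all four variables have conditional norms at most $C_T\sigma_0V_n$.

Unrolling (7) gives

$$\operatorname{osc}X(k)\le\tau_{n,k}\operatorname{osc}X(n)+2Re^BZ_1.\tag{10}$$

The average $y(k)=Q(\hat\psi(k))X(k)$ satisfies $|X(k)-\iota y(k)|\le\operatorname{osc}X(k)$ and

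$$y(k+1)=y(k)+\alpha Q(\hat\psi(k))F_k(X(k)).$$

In any partial sum of this recursion, replacing $X(k)$ by $\iota y(k)$ costs at most $2RZ_2+2RBe^BZ_1$.

Next replace $Q(\hat\psi(k))F_k$ by $Q(\tilde\psi(k))\bar F$. The total variation of $y$ is at most $RBe^B$, so summation by parts bounds this cost by $R(1+B)e^B(Z_3+\Lambda)$.

The samples $\hat x(\alpha k)$ satisfy the resulting summed recursion with error at most $C_T\alpha R$. By the discrete Gronwall inequality and (10), the left side of (9) is at most

$$C_TRe^{2Z_4}(\alpha+Z_1+Z_2+Z_3+\Lambda)+\tau_{n,k}\operatorname{osc}X(n).$$

Finally use $ue^v\le e^{u+v}-1$ for $u,v\ge0$. ■

*Theorem 1:* Let (A1)–(A5) hold, and consider either algorithm.

a) Assume (A6) and (U). If $T_\alpha=o(1/\sigma)$ and the integers $K_\alpha$ satisfy $\alpha K_\alpha\to\infty$, then

$$\frac1{K_\alpha}\sum_{n<K_\alpha}p_\alpha(n,T_\alpha,\varepsilon)\to0\qquad\text{for every }\varepsilon>0.\tag{11}$$

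b) Assume one of the following.

- (i) (A6′) and (U) hold. Put $\hat\sigma=\sigma'$ and $x(t)\equiv\bar x$.
- (ii) The chains are aperiodic and (S) holds. Put $\hat\sigma=\sigma_0$, and let $x$ solve (8) from zero, with the weights of Lemma 2b) on the blocks chosen below.

Then, for all small $\alpha$, all $n,T,v\ge0$ and all $\varepsilon\in[C\hat\sigma,1]$,

$$\begin{aligned}P\Big\{\max_{n\le k\le n+T/\alpha}|X(k)-\iota x(\alpha k)|&>Ce^v\big[\varepsilon+e^{-c\alpha n}(1+|X(0)|)\big]\Big\}\\&\le C(1+T)(\hat\sigma/\varepsilon)^\kappa(1+v)^{1-\kappa}.\end{aligned}\tag{12}$$

In both cases (A7) holds. Conclusion (C) holds in case (i), and in case (ii) whenever (A6) holds.

*Proof: Part 1 (a scalar recursion).* In a) and b)(i), use $\tilde\psi\equiv\bar\psi$ and $x\equiv\bar x$. In every case, $x$ is bounded by a deterministic constant. There is also $T_0$ such that the homogeneous flow contracts by $e^{-4}$ over any time at least $T_0$. Use consecutive blocks of length $m=\ell\lceil T_0/(\alpha\ell)\rceil$, so that $T_0\le\alpha m\le T_0+2$.

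In case (ii), $F^\circ=\bar F$, and Lemma 2b) bounds $\Lambda$. In the other cases, periodicity gives

$$\Lambda\le\langle\!\langle(Q(\hat\psi)-Q(\bar\psi))F^\circ\rangle\!\rangle+C\alpha,$$

and Lemma 2c) applies entrywise. Let $Z^{(j)}$ be the variable $Z$ of block $j$, increased by $2\tau_{jm,(j+1)m}$. Then $EZ^{(j)}\le C\sigma$ in a), and $\|Z^{(j)}\|_{jm}\le C\hat\sigma V_{jm}$ in b).

Put $u_j=|X(jm)-\iota x(\alpha jm)|$. At the start of block $j$, $|\hat x-x|\le u_j$ and $\operatorname{osc}X\le2u_j$. Hence (9) gives

$$u_{j+1}\le e^{-4}u_j+(e^{Z^{(j)}}-1)(C+u_j).$$

For $\varepsilon\le1$, set $z_j=\log^+(u_j/\varepsilon)$ and $U_j=C_1Z^{(j)}/\varepsilon$, with $C_1$ large. Bernoulli's inequality $1+K(e^Z-1)\le e^{KZ}$, valid for $K\ge1$, and (9) yield

$$z_{j+1}\le(z_j-4+U_j)^+,\qquad\max_{\text{block }j}|X(k)-\iota x(\alpha k)|\le C\varepsilon e^{z_j+U_j}.\tag{13}$$

*Part 2 (proof of a)).* By (13), $4\cdot\mathbf 1\{z_{j+1}>0\}\le z_j-z_{j+1}+U_j$. Therefore

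$$\sum_{j=0}^JP\{z_j>0\}\le1+z_0+CJ\sigma/\varepsilon.$$

Suppose that a time window starts in block $j$, that $z_j=0$, and that $U_t\le1$ on all blocks meeting the window. Then the error is at most $C\varepsilon$ throughout the window. Markov's inequality now gives

$$\frac1K\sum_{n<K}p_\alpha(n,T,C\varepsilon)\le\frac{C(1+z_0)}{\alpha K}+\frac{C(1+T)\sigma}{\varepsilon},$$

which proves (11).

*Part 3 (proof of (12)).* We have $\|U_j\|_{jm}\le\mu V_{jm}$ with $\mu=C\hat\sigma/\varepsilon$. For small $\alpha$, (4) gives $E_{jm}V_{(j+1)m}\le V_{jm}/2+C_2$. The lower bound on $\varepsilon$ is chosen so that $2\mu C_2\le1$. Then

$$U_j'=U_j+2\mu(V_{(j+1)m}-V_{jm})$$

satisfies $E_{jm}U_j'\le1$. The martingale differences $D_j=U_j'-E_{jm}U_j'$ satisfy $E|D_j|^\kappa\le C\mu^\kappa$, and

$$\sum_{t=j-J}^{j-1}(U_t-3)\le\Big(\sum_{t=j-J}^{j-1}D_t-J\Big)+\big(2\mu V_{(j-J)m}-J\big).$$

Let $W_j$ be the maximum of the left side over $0\le J\le j$. For the first bracket, apply (3) on each range $2^l\le J<2^{l+1}$, writing a backward sum as a difference of two forward sums. For the second, use Markov's inequality. This gives

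$$P\{W_j>v\}\le C\mu^\kappa\Big[\sum_{l\ge0}\frac{2^l}{(v+2^l)^\kappa}+\sum_{J\ge1}\frac1{(v+J)^\kappa}\Big]\le C\mu^\kappa(1+v)^{1-\kappa}.$$

Iterating (13) gives $z_j\le W_j+(z_0-j)^+$. The error on block $j$ is thus at most $Ce^{W_j+U_j}(\varepsilon+e^{-j}u_0)$. Since $EU_j^\kappa\le C\mu^\kappa$, we also have

$$P\{W_j+U_j>v+1\}\le C\mu^\kappa(1+v)^{1-\kappa}.$$

A union bound over at most $C(1+T)$ blocks proves (12).

*Part 4 (consequences).* Taking $T=0$, $\varepsilon=1$ and $v\to\infty$ proves (A7). Taking $v=0$ and $T_\alpha=\hat\sigma^{-1/2}$ proves (C) in case (i).

In case (ii), assume (A6). Then (S) implies (U), and $d=x-\bar x$ satisfies $\dot d=L(\tilde\psi)d+f(\tilde\psi,\bar x)$. The forcing is linear in $\tilde\psi-\bar\psi$. Its integral $I$ from the start of a block is therefore bounded by $C\langle\!\langle\tilde\psi-\bar\psi\rangle\!\rangle$, whose mean is at most $C\sigma$ by Lemma 2.

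The function $d-I$ satisfies the same equation with forcing $L(\tilde\psi)I$. Contraction over each block then gives

$$E\max_{\text{block }j}|d|\le C(e^{-j}+\sigma).$$

Markov's inequality and (12) prove (C) with $T_\alpha=\sigma^{-1/2}$. ■

We next construct exceptional times. We say that an algorithm *breaks down* for a given problem and $\bar\psi$ if there are:

- a network satisfying (A2)–(A6), independent of $\alpha$, with $A(n)\to\mathbf 1\bar\psi^T$ in probability;
- steps $\alpha_k\to0$ and times $n_k$ with $\alpha_kn_k\to\infty$,

such that the iterates with step $\alpha_k$, started at $\iota\bar x$, satisfy $|X(n_k)|\to\infty$ in probability. Both (A7) and (C) are then false.

*Lemma 4:* Assume (A1), aperiodic chains, and (U) for some $\bar\psi\in\Delta_\delta$, $\delta>0$. Suppose that (8), with piecewise continuous weights in $\Delta_\delta$, can reach an unbounded set of points from $\bar x$. Then the algorithm breaks down.

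*Proof:* Fix $k$. Choose successively $k$ weight functions, of durations $t_1,\dots,t_k\ge1$, so that the $j$th moves $\bar x$ by at least

$$k\exp\big(|L(\bar\psi)|(t_1+\dots+t_{j-1})\big).$$

Put $T_k=\sum_jt_j$. Let $\psi^{k,j}$ apply the $j$th function on the interval of length $t_j$ ending at $T_k-(t_1+\dots+t_{j-1})$, and equal $\bar\psi$ elsewhere. These $k$ half-open intervals are disjoint. For every $j$, the solution from $\bar x$ satisfies $|x(T_k)-\bar x|\ge k$.

Let $J_k$ be uniform on $\{1,\dots,k\}$, independently of everything else. Put $n_0=0$, $n_k=\lceil T_k/\alpha_k\rceil$ and

$$A(n)=\mathbf 1\,\psi^{k,J_k}(\alpha_kn)^T,\qquad n_{k-1}\le n<n_k.$$

Assumptions (A2)–(A5) hold on the complete graph, with constants independent of the $\alpha_k$. Moreover, $A(n)=\mathbf 1\psi(n)^T$, and $P\{\psi(n)\ne\bar\psi\}\le1/k$ in stage $k$. Hence (A6) holds.

Choose the $\alpha_k$ recursively. Apply Lemma 3 to $\{0,\dots,n_k\}$ with $T=T_k+1$ and $\tilde\psi=\hat\psi$, so that $\Lambda=0$. As $\alpha_k\to0$, the earlier stages occupy vanishing ODE time. The weights thus converge in $L^1$ to $\psi^{k,J_k}$, and the ODE solutions converge too. For sufficiently small $\alpha_k\le1/k$, we obtain $n_k>n_{k-1}$ and

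$$P\{|X(n_k)-\iota\bar x|\ge k-1\}\ge1-1/k.\qquad■$$

To verify (S), we use the following compactness argument. Suppose that a squared norm $W$ is nonincreasing along all homogeneous solutions with weights in $\Delta_\delta$, and is constant on $[0,1]$ only along the zero solution. The solutions with $W(x(0))=1$ form a compact set. This follows from the Arzelà–Ascoli theorem and weak-* compactness of the weights, since $L$ is affine. Hence $\sup W(x(1))<1$, which gives uniform exponential stability.

#### 2) AlgA

With the spectral norm, define the *gain index*

$$\chi=\frac{\max_iq_i|G_i|^2}{\min_i\lambda_{\min}(H_i)^2}.\tag{14}$$

*Theorem 2:* Consider AlgA on problems satisfying (A1), with aperiodic chains and $\bigcap_i\ker G_i=\{0\}$.

a) If $\chi\le1$, then (S) holds. Consequently, (12) and (A7) hold on every network satisfying (A2)–(A5), and (C) holds on every network satisfying (A2)–(A6).

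b) For every $\chi_0>1$, there is such a problem, on-policy and with $p=2$, for which $\chi=\chi_0$ and AlgA breaks down with uniform $\bar\psi$.

c) For every $\chi_0>0$, there is such a problem with $p=2$ and $q_i|G_i|^2/\lambda_{\min}(H_i)^2=\chi_0$ for every agent, for which AlgA breaks down with uniform $\bar\psi$.

The number of agents in b) and c) depends on $\chi_0$.

*Proof: Part 1 (stability).* Put $h=\min_i\lambda_{\min}(H_i)$, $B_i=\sqrt{q_i}G_i$ and $v_i=\sqrt{q_i}w_i$. Then $|B_i|\le h$, and the homogeneous system is

$$\dot\theta=-\sum_i\psi_iB_i^Tv_i,\qquad\dot v_i=d_i:=B_i\theta-H_iv_i.$$

The Lyapunov function of [1] contains the weights, which now vary. We use instead

$$W=|\theta|^2+h^{-2}D^2,\qquad D=\max_i|d_i|.$$

This is a squared norm because each $H_i$ is invertible.

Let $s^2=\sum_i\psi_i|v_i|^2$. Then $|\dot\theta|\le hs$ and $\dot d_i=B_i\dot\theta-H_id_i$. Almost everywhere,

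$$\frac{d}{dt}\frac{D^2}{2h^2}\le sD-\frac{D^2}{h}\le\frac{hs^2}{2}-\frac{D^2}{2h}.$$

Substituting $B_i\theta=H_iv_i+d_i$ and completing the square gives

$$\frac{d}{dt}\frac{|\theta|^2}{2}=-\sum_i\psi_i\Big[v_i^T(H_i-hI)v_i+\frac{|hv_i+d_i|^2}{2h}\Big]-\frac{hs^2}{2}+\sum_i\frac{\psi_i|d_i|^2}{2h}.$$

Adding the two relations,

$$\frac{\dot W}{2}\le-\sum_i\psi_i\Big[v_i^T(H_i-hI)v_i+\frac{|hv_i+d_i|^2}{2h}\Big]\le0.$$

If $W$ is constant and all $\psi_i\ge\delta$, then $B_i\theta=(H_i-hI)v_i+(hv_i+d_i)=0$ for every $i$. Hence $\theta\equiv0$ and $\dot d_i=-H_id_i$. Constancy of $W$ then forces $D=0$, so the solution is zero. This proves (S), and Theorem 1 gives a).

*Part 2 (a family of problems).* Identify $\mathbb R^2$ with $\mathbb C$. For even $N_0\ge4$, let $u_j=e^{2\pi\mathrm ij/N_0}$. Then $\sum_ju_j=0$ and $\sum_ju_ju_j^T=(N_0/2)I$.

The states are $0,1,\dots,N_0$. Put $\phi(0)=0$ and $\gamma(0)=0$, and put $\phi(j)=u_j$ and $\gamma(j)=1$ for $j\ge1$. The target chain moves from $0$ to a uniformly chosen $j\ge1$. From $j$ it returns to $0$ with probability $\epsilon\in(0,1)$, earning reward 1, and otherwise stays at $j$. All other rewards are zero.

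There are one or two groups of $N_0$ agents. Agent $(g,j)$ uses $\lambda(s)=\mathbf 1\{s=j\}$. Group 1 follows the target policy. Group 2, if present, differs only by a self-loop at state $0$. Let $2h_g$ be the stationary probability of the nonzero states for group $g$. The self-loop allows any ratio $h_2/h_1=\eta\in(0,1)$. Assumption (A1) and aperiodicity hold.

The trace of agent $(g,j)$ is zero in state $0$ and equals $u_s$ in a state $s\ne0,j$. In state $j$ its stationary conditional mean is $u_j/\epsilon$. Only the returns to $0$ contribute to $G$ and $b$, and each has frequency $2h_g\epsilon/N_0$. With $c_0=2(1-\epsilon)/N_0$, we obtain

$$H_{g,j}=h_gI,\qquad G_{g,j}=-h_g(\epsilon I+c_0u_ju_j^T),\qquad b_{g,j}=h_gc_0u_j.$$

Give every agent the gain $q=\chi_0/(\epsilon+c_0)^2$. Each individual index is then $\chi_0$. With one group, also $\chi=\chi_0$.

Substituting $w_{g,j}=(G_{g,j}y_g+b_{g,j})/h_g$ in (8) gives the invariant subsystem

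$$\dot y_g=h_g(\theta-y_g),\qquad\dot\theta=-\chi_0\sum_gh_gK_g(t)y_g+a\sum_{g,j}h_g\psi_{g,j}(t)u_j,\tag{15}$$

where

$$a=qc_0(\epsilon+c_0),\qquad K_g(t)=\sum_j\psi_{g,j}(t)\frac{(\epsilon I+c_0u_ju_j^T)^2}{(\epsilon+c_0)^2}.$$

The substitution is injective, and for uniform $\bar\psi$ the origin corresponds to $\bar x$.

*Part 3 (resonance).* Let $\Pi_d$ denote the orthogonal projection onto a unit vector $d$. Consider first (15) without its last term, and with

$$K_g(t)=m_g\Pi_{d_ge^{\mathrm i\Omega t}},$$

where $m_g$ is the total weight of group $g$. Put $\mu=s+\mathrm i\Omega$, $s\ge0$. The functions $\theta=ze^{\mu t}$ and $y_g=\theta/(1+\mu/h_g)$ form a solution if $z$ lies in the kernel of the real-linear map

$$\mathcal T_sz=\mu z+\chi_0\sum_gm_gh_g\Pi_{d_g}\Big(\frac{z}{1+\mu/h_g}\Big).$$

Its determinant is positive for large $s$. Hence $\det\mathcal T_0<0$ guarantees an exponentially growing solution.

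For b), use one group, rescale time so that $h_1=1$, and take $d_1=1$. Then

$$\det\mathcal T_0=\Omega^2\Big(1-\frac{\chi_0}{1+\Omega^2}\Big)<0\qquad\text{if }0<\Omega^2<\chi_0-1.$$

For c), use two groups and rescale time so that $h_2=1$ and $h_1=1/\eta$. Take $m_1=m_2=1/2$, $\Omega=1$, $d_1=1$ and $d_2=(-2+\mathrm i)/\sqrt5$. In the basis $(1,\mathrm i)$, the first row of $\eta\mathcal T_0$ tends to $(\chi_0/2,0)$ as $\eta\to0$. The second row of $\mathcal T_0$ is independent of $\eta$, and its second entry is

$$\frac{\chi_0}{2}\operatorname{Im}\Pi_{d_2}\Big(\frac{1+\mathrm i}{2}\Big)=-\frac{\chi_0}{20}.$$

Thus $\eta\det\mathcal T_0\to-\chi_0^2/40$. Fix $\eta$ so small that $\det\mathcal T_0<0$.

*Part 4 (admissible weights).* At time $t$, split the weight $m_g$ equally between the $u_j$ nearest to $d_ge^{\mathrm i\Omega t}$ and its opposite. Then mix in a small fraction of the uniform vector. These weights are periodic, bounded below, and symmetric under $u_j\mapsto-u_j$. The last term of (15) therefore vanishes.

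Take $N_0$ large, and then $\epsilon$ and the mixing fraction small. The matrices $K_g(t)$ are uniformly close to those of Part 3. By continuity, the monodromy matrix still has spectral radius above one, so (15) has an unbounded solution.

It remains to reach a multiple of this solution from the origin. Add $u_j^T\zeta(t)$ to $\psi_{1,j}(t)$, where $\zeta(t)\in\mathbb R^2$. By symmetry, this preserves the total weight and $K_1$. It adds $ah_1(N_0/2)\zeta(t)$ to $\dot\theta$.

The system $\dot y_g=h_g(\theta-y_g)$, with state $(\theta,y)$ and input $\dot\theta$, is controllable because the $h_g$ are distinct and positive. Hence a bounded piecewise continuous $\zeta$, supported in $[0,1]$, steers the origin onto the unbounded solution. Scaling $\zeta$ down keeps the weights bounded below and, by linearity, preserves unboundedness. Lemma 4 proves b) and c). ■

#### 3) AlgB

*Theorem 3:* Consider AlgB, with (A1) and aperiodic chains.

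a) If $G_\psi$ is nonsingular for every strictly positive probability vector $\psi$, then (S) holds for every $\beta>0$. Consequently, (12) and (A7) hold under (A2)–(A5), and (C) holds under (A2)–(A6).

b) Suppose that the agents use a common state-dependent $\lambda$. Let $\bar\psi$ and $\psi^\circ$ be strictly positive, with $G_{\bar\psi}$ nonsingular and $G_{\psi^\circ}$ singular. Then AlgB breaks down for every $r_\pi$ outside a proper linear subspace.

*Proof:* Along homogeneous solutions, $W=\beta|\theta|^2+|w|^2$ satisfies $\dot W=-2\beta w^TH_\psi w$. If $W$ is constant, then $w\equiv0$, and so $G_{\psi(t)}\theta=0$ almost everywhere. Thus $\theta=0$. This proves (S), and Theorem 1 gives a).

For b), the map

$$r_\pi\mapsto b_{\psi^\circ}=\Phi^T\Big(\sum_i\psi_i^\circ q_i\Xi_i\Big)(I-P\Gamma\,\mathrm{diag}\,\lambda)^{-1}r_\pi$$

is onto. Outside a proper subspace of rewards, the equation $G_{\psi^\circ}\theta+b_{\psi^\circ}=0$ therefore has no solution.

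The segment from $\bar\psi$ to $\psi^\circ$ lies in some $\Delta_\delta$. On it, $\det G_\psi$ is a nonzero polynomial. Away from its finitely many zeros, the constant weights $\psi$ give the globally attracting equilibrium $(-G_\psi^{-1}b_\psi,0)$. These equilibria lie in the closure of the set reachable from $\bar x$. They are unbounded as $\psi\to\psi^\circ$, since a limit point would solve the equation above. Lemma 4 applies. ■

## IV. Discussion

The comparison in [1] concerns limit points and speed. Theorems 2 and 3 show that consensus on the auxiliary variables also affects stability, and that neither choice is uniformly safer.

In the examples of Theorem 2, every $G_i$ is negative definite. AlgB therefore satisfies (A7) and (C) on every network obeying (A2)–(A6), while AlgA breaks down.

For the reverse situation, take two states with features 1 and 2, $\gamma=3/4$, $\lambda=0$ and $q_i=1$. Let the target always move to state 2. Let two agents sample states independently from $(4/5,1/5)$ and $(1/2,1/2)$. Then

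$$G_1=\tfrac15,\qquad G_2=-\tfrac14,\qquad H_1=\tfrac85,\qquad H_2=\tfrac52.$$

Here $\chi<1$, so Theorem 2a) covers AlgA. However, $G_\psi=0$ at $\psi=(5/9,4/9)$, so AlgB breaks down for uniform $\bar\psi$ and generic rewards.

The gain condition for AlgA can always be met by tuning. Since $P^{(\lambda_i)}$ is substochastic, $|G_i|\le2\max_s|\phi(s)|^2$. It suffices to choose

$$\max_iq_i\le\frac{\min_i\lambda_{\min}(H_i)^2}{4\max_s|\phi(s)|^4},$$

and a common rescaling of the $q_i$ does not move $\bar x$. By contrast, no choice of positive gains changes the condition in Theorem 3a).

If $v_\pi=\Phi\theta^*$, then $(\theta^*,0)$ is an equilibrium of (8) for all weights. Under Theorem 2a) or 3a), inequality (12) then gives (C) at this point without either (A6) or (A7).

Nonunique limit points in the feature span are not covered here. For periodic chains, our results are (11) and the uniformly mixing case. The threshold in Theorem 2 is a worst-case one, and a particular problem with $\chi>1$ may still satisfy (S).

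## V. Conclusion

Under (A1)–(A6) and uniqueness of the limit point, both algorithms satisfy the conclusion of [1] outside a vanishing fraction of the observation times, with no tightness assumption. For aperiodic chains, the exceptional times disappear when $\chi\le1$ for AlgA, and when all positive combinations of the $G_i$ are nonsingular for AlgB with proportional gains. The constant 1 cannot be increased. The condition for AlgB is necessary for a common state-dependent $\lambda$ and generic rewards.
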